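# Learning Markov Decision Processes from Tests: The Optimal Dependence on the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active automata learning builds a model of a black-box system by testing it. Tappler, Aichernig, Bacci, Eichlseder and Larsen showed that deterministic Markov decision processes can be learned in this way in the limit. Later finite-sample results depend on parameters of the unknown system, such as how well its states can be distinguished. In this work, we determine the worst-case number of tests without any such parameter. For $n$ states, fixed alphabets with $m$ outputs, and an effective horizon $h$ between $n^2$ and $2^n$, learning to a small constant bisimilarity distance takes
$$2^{\pm O(n)}\Big(\frac{\log h}{\log\log h}\Big)^{(m-1)n}$$
tests. For polynomial horizons this is $\exp(\Theta(n\log\log n))$, whereas testing with uniformly random inputs needs $\exp(\Omega(n\log n))$. Our algorithm is not given $n$, its error decreases at the optimal rate up to logarithms, and it identifies the canonical model in the limit.

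## 1 Introduction

Model checking needs a model, and for black-box systems the model has to be inferred from observations. Passive learning works with given traces, while active learning, of which Angluin's $L^*$ [2] is the best-known example, chooses its own tests. Since tests are expensive, it matters how many are needed and how much is gained by choosing them well.

Tappler et al. [24] extended $L^*$ to deterministic labelled Markov decision processes (MDPs). Their main theorem concerns the sampling-based algorithm $L^*_{\rm MDP}$. With probability one, its hypotheses eventually have the graph of the canonical MDP of the system under learning (SUL), and their probabilities converge. The theorem does not bound the number of tests, and a probably approximately correct (PAC) analysis was left as future work. PAC bounds have since been obtained for the closely related regular decision processes [7, 10, 22, 23]. They involve reachability or distinguishability parameters that can be arbitrarily bad among systems of a given size.

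Here, we strengthen convergence in the limit to a finite-sample guarantee that holds for every deterministic MDP, and we prove a matching lower bound. We measure the error in the bisimilarity distance with discount $\lambda$, which is the measure used in the experiments of [24]. Let $h=1/(1-\lambda)$ and let $b$ be the least integer with $b^b\ge h$, so that $b\sim\ln h/\ln\ln h$. We show that the number of tests needed for a small error $\varepsilon$ is
$$2^{\pm O(n)}\,\min\{b,n\}^{(m-1)n}\,\varepsilon^{-2},$$
up to a factor polynomial in $h$ and $\log(1/\varepsilon)$. For polynomial horizons, this is far below the number $n^{\Theta(n)}$ of possible transition graphs.

The reason is a structural fact about Markov chains. Their states can be arranged on a line such that deleting long edges costs little discounted reachability. A random controller whose memory mostly makes short jumps therefore explores every MDP reasonably well. Our contributions are this exploration result, a learning algorithm based on it, and the lower bound.

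Section 2 fixes notation, and Sect. 3 expresses the distance through experiments. Section 4 presents the algorithm and analyses its convergence. Section 5 proves lower bounds. We discuss related work in Sect. 6 and conclude in Sect. 7.

## 2 Preliminaries

**Notation & Auxiliary Definitions.** We fix an input alphabet $\Sigma^I$ of size $k\ge2$ and an output alphabet $\Sigma^O=\{0,\dots,m-1\}$ with $m\ge2$. The constants $c$ and $C$ and those in $O(\cdot)$ depend only on $k$ and $m$. Throughout, $\lambda\in[\frac12,1)$, and $h,b\ge2$ are as above.

For distributions on a countable set, let $\mathrm{TV}(P,P')=\frac12\|P-P'\|_1$ and $\mathrm{Hel}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. These metrics satisfy $\frac12\mathrm{Hel}^2\le\mathrm{TV}\le\mathrm{Hel}$, and neither increases when a function is applied to the outcome.

**Markov Decision Processes.**

**Definition 1 (MDP [18, 24]).** An MDP consists of a finite set of states $Q$, an initial state $q_0$, a labelling $L:Q\to\Sigma^O$, and a distribution $\delta(x,i)$ on $Q$ for each $x\in Q$ and $i\in\Sigma^I$. It is *deterministic* if the states in the support of each $\delta(x,i)$ have distinct labels.

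All our MDPs are deterministic, and $|\mathcal M|$ is the number of states of $\mathcal M$. We write $p(o\mid x,i)$ for the probability that the next label is $o$. We write $\Delta(x,i,o)$ for the corresponding successor, which is $\bot$ if that probability is zero. A *trace* $o_0i_1o_1\cdots i_to_t$ leads to at most one state, and it is *observable* if it leads to one. Every MDP is equivalent to a unique *canonical* MDP, whose states are reachable and pairwise differ in their label or future behaviour [24].

A *scheduler* chooses inputs based on the trace so far. With $\mathrm{hit}(x)$ the time of the first visit to $x$, let
$$\mu(x)=\max_{\text{schedulers}}\mathbb E\big[\lambda^{\mathrm{hit}(x)}\big].$$
The maximum is attained by a scheduler of the form $\sigma:Q\to\Sigma^I$ [21].

**Spanning Trees.** A *tree rooted at $r$* in a finite Markov chain selects one outgoing edge at every state other than $r$, such that the selected edges lead from every state to $r$. Its weight is the product of their probabilities. Let $W(r)$ be the total weight of all such trees. The Markov chain tree theorem [1] states that, if some state is reachable from all states, then the stationary distribution is proportional to $W$.

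**Active Automata Learning.** As in the sampling-based setting of [24], we can only *reset* the SUL and perform a *step*, that is, apply an input and read the next label. A *test* is a reset followed by finitely many steps. Its inputs may depend on everything observed before.

## 3 Exact Comparison of MDPs

This section compares states whose probabilities are known. It provides the recursion that the learner will approximate from samples.

**Distance.** Let $x,y$ be states, possibly of different MDPs. For an input $i$, abbreviate $x_o=\Delta(x,i,o)$, $y_o=\Delta(y,i,o)$ and $\omega_o=\min\{p(o\mid x,i),p(o\mid y,i)\}$. Sums over $o$ omit the terms with $\omega_o=0$. The operator
$$(\Phi f)(x,y)=\lambda\max_i\Big[1-\sum_o\omega_o\big(1-f(x_o,y_o)\big)\Big]$$
is a monotone $\lambda$-contraction on $[0,1]$-valued functions. Let $d$ be its fixed point.

**Definition 2 (Distance).** The distance $d(\mathcal M,\mathcal M')$ is $1$ if the initial labels differ, and otherwise it is the value of $d$ at the two initial states.

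This is the discounted bisimilarity distance [3] in the labelled form of [24]. Indeed, differently labelled states have the maximal distance $1$, so an optimal coupling of successors puts mass $\omega_o$ on $(x_o,y_o)$.

**Definition 3 (Sample Complexity).** $N(n,h,\varepsilon,\alpha)$ is the least $N$ for which some learner, on every SUL $\mathcal M$ with at most $n$ states, performs at most $N$ tests and returns an MDP $\mathcal H$ that satisfies $d(\mathcal M,\mathcal H)\le\varepsilon$ with probability at least $1-\alpha$.

**Experiments.** There is one *experiment* of depth $0$, which does nothing. An experiment $w=(i,(w_o)_o)$ of depth $j+1$ applies $i$ and, on output $o$, continues with the experiment $w_o$ of depth $j$. Let $P_x^w$ be the distribution of the outputs of $w$ started in $x$. Put $d_w=0$ at depth $0$, and otherwise
$$d_w(x,y)=\lambda\Big[1-\sum_o\omega_o\big(1-d_{w_o}(x_o,y_o)\big)\Big].$$
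For a set $E$ of experiments of equal depth, let $E^+$ consist of all $(i,(w_o)_o)$ with every $w_o\in E$. Since the $w_o$ can be chosen independently,
$$\max_{w\in E^+}d_w=\Phi\Big(\max_{w\in E}d_w\Big).\tag{1}$$

**Lemma 1.** *Let $w$ have depth $j$.*

*(a) $d_w$ is a pseudometric with values in $[0,1]$.*

*(b) $\lambda^j\,\mathrm{TV}(P_x^w,P_y^w)\le d_w(x,y)\le2h\,\mathrm{TV}(P_x^w,P_y^w)$.*

*(c) $\Phi^j0$ is the maximum of $d_w$ over all experiments of depth $j$, and $\Phi^j0\le d\le\Phi^j0+\lambda^j$.*

*Proof.* (a) Only the triangle inequality needs proof, and we use induction on $j$. Fix states $x,y,z$ and an output $o$. Let $\omega,\omega',\omega''$ be the minima for the pairs $(x,y),(y,z),(x,z)$, and let $a,a',a''$ be the distances of the corresponding successors under $d_{w_o}$. We claim that
$$\omega(1-a)+\omega'(1-a')-p(o\mid y,i)\le\omega''(1-a'').$$
By symmetry, assume $\omega\le\omega'$. If $\omega=0$, the left side is at most $0$. Otherwise it is at most $\omega(1-a)-\omega'a'\le\omega(1-a-a')$, and we use $a''\le a+a'$ and $\omega\le\omega''$. Summing over $o$ proves (a).

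(b) For an output word $v$, let $\omega(v)$ be the product of the minima along $v$. If $\omega(v)>0$, let $\tau(v)$ be the total variation distance between the two next-output distributions after $v$. Unfolding the definition gives
$$d_w(x,y)=\sum_{t<j}\lambda^{t+1}\sum_{|v|=t}\omega(v)\tau(v).\tag{2}$$
Without the powers of $\lambda$, this telescopes to $1-\sum_{|v|=j}\omega(v)\ge\mathrm{TV}(P_x^w,P_y^w)$, which gives the first inequality. For the second, write $P=P_x^w$ and $P'=P^w_y$. We have $\omega(v)\le P(v)$ and
$$P(v)\,|P(o\mid v)-P'(o\mid v)|\le|P(vo)-P'(vo)|+P'(o\mid v)\,|P(v)-P'(v)|.$$
Hence each inner sum in (2) is at most $2\,\mathrm{TV}(P,P')$.

(c) This follows from (1), monotonicity and contraction. ∎

In particular, $d$ is a pseudometric. Moreover, $\lambda^h\ge\frac14$. So if $d(\mathcal M,\mathcal H)\le\varepsilon$, then under any scheduler the two probabilities of any property of the first $h$ steps differ by at most $4\varepsilon$.

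## 4 Learning MDPs by Sampling

By (1), one best experiment for each pair of states is all that must be remembered when passing from one depth to the next. Our learner selects these experiments with the help of a hypothesis. They play the role of the columns of an observation table, and random access sequences replace the rows.

### 4.1 Learner Implementation

The parameters are $\lambda$, a number $s\ge2$ of tests per round, and $\alpha\in(0,\frac12]$. Put
$$D=\lceil h\ln s\rceil,\qquad \ell=\lfloor\log_2s\rfloor,\qquad G=\Big\lceil\frac{4msD(h+D)}\alpha\Big\rceil,\qquad\Lambda=\ln\frac{2\ell m^\ell(\ell(G+1))^{km\ell}}{\alpha}.$$
Note that $1\le\Lambda=O(\ln^2(sh/\alpha))$. Let $\mathit{Lik}_j(\mathcal H)$ be the probability that $\mathcal H$ produces the outputs recorded in rounds $0,\dots,j$, given the recorded inputs.

> **Algorithm 1.** Let $E_0$ contain the experiment of depth $0$. For $j=0,\dots,D-1$:
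>
> 1. Perform $s$ independent queries $\mathbf{test}(E_j)$.
> 2. Choose $\mathcal H_j$ to maximise $\ln\mathit{Lik}_j(\mathcal H)-3\Lambda|\mathcal H|$ among MDPs with at most $\ell$ states.
> 3. For each pair $x,y$ of states of $\mathcal H_j$, choose $w\in E_j^+$ to maximise $d_w(x,y)$. Let $E_{j+1}$ be the set of chosen experiments.
>
> Return $\mathcal H_{D-1}$.

Step 2 is a finite search. For a given transition graph, the likelihood is maximised exactly when relative frequencies are used at all state-input pairs that occur in the data.

### 4.2 Teacher Implementation

**Random Controllers.** Define a distribution $\kappa$ on $\mathbb Z$ by
$$\kappa(z)=\frac1{3b(1+|z|/b)^2}\qquad(z\ne0),$$
with the remaining mass on $0$. Comparison with an integral gives $\kappa(0)\ge\frac13$.

A *random controller* has one memory cell for each integer. Every cell $u$ has a uniformly random input, and for every output $o$ it has a successor cell $u+z$ with $z\sim\kappa$. All these choices are independent. They can be drawn when first needed, and they stay fixed until the test ends.

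**Test Query.** The query $\mathbf{test}(E)$ resets the SUL and starts a fresh random controller in cell $0$. The *access phase* then repeats the following. With probability $1/h$ the phase ends. Otherwise, the teacher applies the input of the current cell and moves to the successor cell for the observed output.

After the access phase, the teacher applies a uniformly random input $i$ and runs a uniformly random $w\in E$. The *record* of the test consists of the access trace, $i$, $w$ and the remaining outputs. In Algorithm 1, the expected length of each test is at most $h+D$.

### 4.3 Convergence

Let $\mathcal M$ be the canonical MDP of the SUL, and let $n=|\mathcal M|$.

**Theorem 1 (Convergence with a Rate).**

*(i) With probability at least $1-\alpha$, the output $\mathcal H$ of Algorithm 1 has at most $n$ states and satisfies*
$$d(\mathcal M,\mathcal H)^2\le(Cb)^{(m-1)n}\,\frac{h^5\ln^2(sh/\alpha)}s.$$

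*(ii) Fix $\lambda$, and let $\mathcal H^{(r)}$ be the output for $s=2^r$ and $\alpha=2^{-r}$. With probability one, the labelled transition graph of $\mathcal H^{(r)}$ is isomorphic to that of $\mathcal M$ for all but finitely many $r$, and its probabilities converge to those of $\mathcal M$.*

**Proof Structure.** First, we show that the access phase ends in each state with a probability comparable to the best possible one. This step determines the dependence on $n$. Second, we show that each hypothesis predicts the tests of all rounds so far. Third, we deduce that the selected experiments follow recursion (1) up to small additive errors.

#### Access Sequences

Let
$$K=h\,2^{14mn}\,k^n\,b^{(m-1)n}.$$

**Theorem 2 (Access).** *In every MDP with at most $n$ states, the access phase ends in each state $q$ with probability at least $\mu(q)/K$.*

The proof rests on a lemma about the following setting. Let $(V,\mathcal E)$ be a directed graph, with loops allowed, on at most $n$ vertices that are all reachable from $q_0$. A vertex $q\ne q_0$ has no outgoing edge. Every other vertex has at most $m$ outgoing edges, with probabilities $p_e>0$ that sum to one. For $F\subseteq\mathcal E$, let $Z(F)$ be the sum of $\prod_e\lambda p_e$ over all walks from $q_0$ to $q$ that use only edges of $F$.

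**Lemma 2 (Ordering).** *There are a bijection $\mathrm{pos}:V\to\{0,\dots,|V|-1\}$ and a path $\gamma$ from $q_0$ to $q$, along which $\mathrm{pos}$ increases, with the following property. Write $|e|=|\mathrm{pos}(u)-\mathrm{pos}(v)|$ for $e=(u,v)$. For every $\beta\ge1$, the set $F=\gamma\cup\{e:|e|<\beta\}$ satisfies*
$$Z(F)\ge(m+1)^{-2n}\,h^{-n/\beta}\,Z(\mathcal E).$$

*Proof.* *Step 1: restarts.* Give each $e\in\mathcal E$ the weight $\lambda p_e$. Add a vertex $z$, edges $z\to q_0$ and $q\to z$ of weight $1$, and an edge $v\to z$ of weight $1/h$ for every $v\in V\setminus\{q\}$. This is an irreducible Markov chain. Let the *$F$-chain* be obtained by redirecting every edge of $\mathcal E\setminus F$ to $z$, keeping its weight.

In the $F$-chain, the expected number of visits to $q$ between consecutive visits to $z$ is $Z(F)$. This number is also the ratio of the stationary probabilities of $q$ and $z$. Writing $W_F$ for the tree weights of the $F$-chain, the tree theorem gives
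$$Z(F)=W_F(q)/W_F(z).\tag{3}$$
For each root there are at most $(m+1)^n$ trees.

*Step 2: a hierarchy of cycles.* In the unmodified chain, let $\mathrm{cost}(e)\ge0$ be minus the logarithm of the weight of $e$. An edge *leaves* a set if its tail is inside and its head is outside. We use the contraction procedure for minimum arborescences [11, 13].

Start with the partition of $V\cup\{z\}$ into singletons, and repeat the following while there are at least two parts. Each part $S$ that has no value yet receives
$$y_S=\min_{e\text{ leaves }S}\Big(\mathrm{cost}(e)-\sum_{S'\subsetneq S,\ e\text{ leaves }S'}y_{S'}\Big),$$
where $S'$ ranges over earlier parts. Fix a minimising edge $e_S$. The map that sends $S$ to the part containing the head of $e_S$ has no fixed point. Merge the parts on one of its cycles.

Let $\mathcal L$ be the family of sets that received a value. Any two of them are nested or disjoint. By induction, $y_S\ge0$ and
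$$\mathrm{cost}(e)\ge\sum_{S\in\mathcal L,\ e\text{ leaves }S}y_S\qquad\text{for every edge }e.\tag{4}$$
Equality holds for each $e_S$, because its head lies in the set into which $S$ is merged.

For each vertex $r$ there is a tree $U_r$ rooted at $r$ that consists of edges $e_S$, leaves each $S\in\mathcal L$ with $r\notin S$ exactly once, and leaves no $S\in\mathcal L$ with $r\in S$. We construct it recursively. Suppose that a set was merged from the cycle $S_1,\dots,S_t$, with the desired root in $S_1$. Take the tree on $S_1$ with that root. For each $j>1$, add $e_{S_j}$ and the tree on $S_j$ rooted at the tail of $e_{S_j}$. This preserves the stated properties.

Thus $U_r$ has cost
$$Y_r=\sum_{S\in\mathcal L,\ r\notin S}y_S.$$
Every tree rooted at $r$ leaves all the sets in this sum, so by (4) it costs at least $Y_r$. Now (3) gives
$$Z(\mathcal E)\le(m+1)^n\exp(Y_z-Y_q).\tag{5}$$

*Step 3: the order.* Let $\gamma$ be the path from $q_0$ to $q$ in $U_q$. It avoids $z$, whose only edge returns to $q_0$. The path leaves each $S\in\mathcal L$ at most once, and never if $q\in S$. Its vertices in $S$ are therefore consecutive on $\gamma$.

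Within each merged set, order the parts as $\gamma$ visits them, and put unvisited parts last. Doing this recursively and deleting $z$ yields an order on $V$. It increases along $\gamma$, and every $S\in\mathcal L$ with $z\notin S$ is an interval.

*Step 4: deleting long edges.* After the redirection, $U_q$ is still a tree rooted at $q$, because the edge $z\to q_0$ and the path $\gamma$ are intact. Hence $W_F(q)\ge\exp(-Y_q)$.

Let $S\in\mathcal L$ with $z\notin S$ and $|S|\le\beta$. All edges with both ends in $S$ belong to $F$. So an edge that leaves $S$ in the $F$-chain already left $S$ before the redirection. Every tree rooted at $z$ in the $F$-chain leaves all such sets. By (4), it costs at least $Y_z-Y'$, where $Y'$ is the sum of $y_S$ over all $S\in\mathcal L$ with $z\notin S$ and $|S|>\beta$. Consequently,
$$Z(F)\ge(m+1)^{-n}\exp(Y_z-Y_q-Y').$$

Finally, every $v\in V$ has an edge to $z$ of cost at most $\ln h$. Summing (4) over these edges gives $\sum_{S\not\ni z}|S|\,y_S\le n\ln h$. Hence $Y'\le(n/\beta)\ln h$, and comparison with (5) proves the lemma. ∎

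*Proof of Theorem 2.* The cases $q=q_0$ and $\mu(q)=0$ are immediate. Otherwise, let $\sigma:Q\to\Sigma^I$ attain $\mu(q)$. Take the transitions selected by $\sigma$, remove those out of $q$, and keep the part reachable from $q_0$. This graph has $Z(\mathcal E)=\mu(q)$. Apply Lemma 2 to it.

*Choice of the threshold.* For $j\ge0$, let $N_j$ be the number of edges outside $\gamma$ with $|e|\ge2^jb$. Take the least $j$ such that $N_j=0$ or $N_j\ge2^{1-j}n$. Let $F$ be the set given by $\beta=2^jb$, so that exactly $N_j$ edges are deleted. If $N_j=0$, then $F=\mathcal E$. Otherwise, $h\le b^b$ gives $h^{n/\beta}\le b^{n2^{-j}}\le b^{N_j/2}$. In both cases,
$$Z(F)\ge(m+1)^{-2n}\,b^{-N_j/2}\,\mu(q).\tag{6}$$

The minimality of $j$ gives $\sum_{l<j}N_l\le4n$. An edge $e\in F\setminus\gamma$ that is counted by exactly $t$ of the numbers $N_0,\dots,N_{j-1}$ satisfies $1+|e|/b\le2^{t+1}$. Also $\sum_{e\in\gamma}|e|\le n$, since positions increase along $\gamma$. Therefore
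$$\prod_{e\in F}(1+|e|/b)\le\mathrm e^{n/2}\,2^{mn+4n}.\tag{7}$$

*Placing $F$ in the controller.* Let $A$ be the set of vertices reachable from $q_0$ along $F$. Consider the injections $\varphi:A\to\mathbb Z$ with $\lfloor\varphi(v)/b\rfloor=\lfloor\mathrm{pos}(v)/b\rfloor$ for all $v\in A$. Since $b!/(b-t)!\ge(b/\mathrm e)^t$ for $0\le t\le b$, there are at least $(b/\mathrm e)^{|A|}$ of them. At most $b$ of them give the same translate $\psi=\varphi-\varphi(q_0)$. So we obtain at least $\mathrm e^{-n}b^{|A|-1}$ distinct maps $\psi$.

A controller *realises* $\psi$ if the following holds for every $v\in A\setminus\{q\}$: the cell $\psi(v)$ has input $\sigma(v)$, and for each $(v,v')\in F$ its successor on output $L(v')$ is $\psi(v')$. A controller realises at most one $\psi$, because $\psi(q_0)=0$ and following the edges of $F$ then determines $\psi$ on all of $A$.

The conditions for a given $\psi$ concern distinct independent choices, since $\psi$ is injective and the MDP is deterministic. The jump required for an edge $e$ has length at most $|e|+2b$, so it has probability at least $1/(27b(1+|e|/b)^2)$.

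Let $x_v\le m$ be the number of deleted edges out of $v\in V$. Then $\deg_F(v)-1\le m-1-x_v/2$, where $\deg_F$ is the out-degree in $F$. The right side is nonnegative for every $v$, and hence
$$\sum_{v\in A\setminus\{q\}}(\deg_F(v)-1)\le(m-1)n-N_j/2.$$
Summing over $\psi$ and using (7), the controller realises some $\psi$ with probability at least
$$\mathrm e^{-2n}\,k^{-n}\,108^{-mn}\,256^{-n}\,b^{-(m-1)n+N_j/2}.$$

With such a controller, the access phase ends in $q$ with probability at least $Z(F)/h$. When we insert (6), the factors $b^{\pm N_j/2}$ cancel. The theorem follows from $(m+1)^2\le3^m$, $256\,\mathrm e^2\le44^m$ and $108\cdot3\cdot44\le2^{14}$. ∎

#### Hypothesis Construction

If $s<2^n$, then Theorem 1(i) is trivial for large $C$, because $\ell<n$ and $d\le1$. Assume from now on that $n\le\ell$. Let $P_j(\mathcal A)$ be the distribution of the record of $\mathbf{test}(E_j)$ run on an MDP $\mathcal A$, and put $\xi=6\sqrt{n\Lambda/s}$.

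**Lemma 3.** *With probability at least $1-\alpha$, for all $l\le j<D$, the hypothesis $\mathcal H_j$ has the same initial label as $\mathcal M$, has at most $n$ states, and satisfies $\mathrm{Hel}(P_l(\mathcal M),P_l(\mathcal H_j))\le\xi/2$.*

*Proof.* We use the standard argument for penalised likelihood [5]. Let $\mathcal G$ be the set of MDPs, up to isomorphism, with at most $\ell$ states and with probabilities that are multiples of $1/G$. Then $|\mathcal G|\le\frac\alpha2\mathrm e^\Lambda$.

Fix $\mathcal A\in\mathcal G$ and write $\chi_l=\mathrm{Hel}(P_l(\mathcal M),P_l(\mathcal A))^2$. Given the past, the square root of the likelihood ratio of one test in round $l$ has expectation $1-\chi_l/2\le\mathrm e^{-\chi_l/2}$. Hence
$$\sqrt{\mathit{Lik}_j(\mathcal A)/\mathit{Lik}_j(\mathcal M)}\;\exp\Big(\frac s2\sum_{l\le j}\chi_l\Big)$$
is a nonnegative supermartingale starting at $1$. By the maximal inequality and a union bound, with probability at least $1-\alpha/2$,
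$$s\sum_{l\le j}\chi_l\le2\Lambda+\ln\frac{\mathit{Lik}_j(\mathcal M)}{\mathit{Lik}_j(\mathcal A)}\qquad\text{for all }j\text{ and all }\mathcal A\in\mathcal G.\tag{8}$$
By Markov's inequality, with probability at least $1-\alpha/2$, all tests together contain at most $G/(2m)$ steps. Assume both events.

Round $\mathcal H_j$ to an $\mathcal A\in\mathcal G$ as follows. Replace each probability $p$ by $\lceil(G-m)p\rceil/G$, and add the missing mass of each distribution to one of its positive entries. Every probability retains at least a fraction $1-m/G$ of its value, so $\mathit{Lik}_j(\mathcal A)\ge\frac12\mathit{Lik}_j(\mathcal H_j)$.

Since $\mathcal M$ competes in Step 2, $\mathcal H_j$ has positive likelihood and hence the correct initial label. For the same reason, (8) gives
$$0\le s\sum_{l\le j}\chi_l\le2\Lambda+\ln2+3\Lambda(n-|\mathcal H_j|).$$
As $\ln2<\Lambda$, this implies $|\mathcal H_j|\le n$ and $\chi_l\le3n\Lambda/s$. The rounding changes $P_l$ by at most $m(h+D)/G\le1/(2s)$ in total variation, hence by at most $1/\sqrt s$ in Hellinger distance. The triangle inequality completes the proof. ∎

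#### Selection of Experiments

Put $\zeta=4hmn\sqrt k\,\xi$ and $\eta=\zeta\sqrt{2nK}$. For a reachable state $x$ of an MDP, let $\mathrm{err}(x)=\eta/\sqrt{\mu(x)}$, where $\mu$ is computed in the MDP that contains $x$.

**Lemma 4.** *Let $\mathcal A$ and $\mathcal B$ have at most $n$ states, let $|E_j|\le n^2$, and let $\mathrm{Hel}(P_j(\mathcal A),P_j(\mathcal B))\le\xi$. Let $\nu(x,y)$ be the probability that the access trace, sampled from $\mathcal A$, leads to $x$ in $\mathcal A$ and to $y$ in $\mathcal B$.*

*(a) If $x,y$ are states with $\nu(x,y)>0$, then $d_w(x,y)\le\zeta/\sqrt{\nu(x,y)}$ for all $w\in E_j^+$.*

*(b) If $x$ is a state of $\mathcal A$ with $\mathrm{err}(x)<1$, then some state $x'$ of $\mathcal B$ satisfies $d_w(x,x')\le\mathrm{err}(x)$ for all $w\in E_j^+$.*

*Proof.* (a) Write $\nu=\nu(x,y)$, and let $\nu'$ be the probability of the same event when sampling from $\mathcal B$. Fix $i\in\Sigma^I$ and $w'\in E_j$. Let $P$ and $P'$ be the output distributions of $i$ followed by $w'$, started in $x$ and $y$ respectively. The teacher selects $(i,w')$ with probability at least $1/(kn^2)$, so
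$$\|\sqrt{\nu P}-\sqrt{\nu'P'}\|_2\le n\sqrt k\,\xi.$$
The same bound holds for $|\sqrt\nu-\sqrt{\nu'}|$, which is the difference of the two norms. It follows that $\mathrm{TV}(P,P')\le\mathrm{Hel}(P,P')\le2n\sqrt k\,\xi/\sqrt\nu$.

Now let $w=(i,(w_o)_o)\in E_j^+$. Split the output words according to their first symbol $o$, and apply this bound with $w'=w_o$. We get $\mathrm{TV}(P_x^w,P_y^w)\le2mn\sqrt k\,\xi/\sqrt\nu$, and Lemma 1(b) gives the claim.

(b) By Theorem 2, some $x'$, either a state of $\mathcal B$ or $\bot$, has
$$\nu(x,x')\ge\frac{\mu(x)}{2nK}>\frac{\eta^2}{2nK}\ge\xi^2.$$
Traces that lead to $\bot$ in $\mathcal B$ have probability zero under $\mathcal B$, so $\nu(x,\bot)\le\xi^2$. Thus $x'\ne\bot$, and (a) applies. ∎

Let $\mathcal H=\mathcal H_{D-1}$ and $f_j=\max_{w\in E_j}d_w$.

**Lemma 5.** *On the event of Lemma 3, for all $j<D$ and all reachable states $x$ of $\mathcal M$ and $y$ of $\mathcal H$,*
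$$(\Phi f_j)(x,y)\le f_{j+1}(x,y)+2\,\mathrm{err}(x)+2\,\mathrm{err}(y).$$

*Proof.* We may assume that both errors are below $1$. By Lemma 3 and the triangle inequality, Lemma 4 applies in round $j$ to $(\mathcal M,\mathcal H_j)$ and to $(\mathcal H,\mathcal H_j)$. It provides states $x'$ and $y'$ of $\mathcal H_j$. Let $w'\in E_{j+1}$ be the experiment selected for this pair. For every $w\in E_j^+$, Lemma 1(a) gives
$$d_w(x,y)\le d_w(x',y')+\mathrm{err}(x)+\mathrm{err}(y),$$
$$d_w(x',y')\le d_{w'}(x',y')\le d_{w'}(x,y)+\mathrm{err}(x)+\mathrm{err}(y).$$
Combine these inequalities, maximise over $w$, and use (1). ∎

#### Putting Everything Together

*Proof of Theorem 1(i).* Assume the event of Lemma 3, and let $g_j=\Phi^j0-f_j$, so that $g_0=0$. Using the input that attains $(\Phi^{j+1}0)(x,y)$, Lemma 5 gives
$$g_{j+1}(x,y)\le2\,\mathrm{err}(x)+2\,\mathrm{err}(y)+\lambda\sum_o\omega_o\,g_j(x_o,y_o).$$

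Unfold this inequality from $g_D(\bar x,\bar y)$, where $\bar x$ and $\bar y$ are the initial states. The inputs used define a scheduler. The weight $\omega(v)$ of an output word is at most its probability under this scheduler, both in $\mathcal M$ and in $\mathcal H$. Under any scheduler, the expected discounted number of visits to a state $x$ is at most $h\mu(x)$. Since $\mu(x)\,\mathrm{err}(x)\le\eta$ and each MDP has at most $n$ states, we obtain $g_D(\bar x,\bar y)\le4hn\eta$.

The access phase is empty with probability $1/h$. Lemma 4(a) in round $D-1$ therefore gives $f_D(\bar x,\bar y)\le\zeta\sqrt h\le\eta$. By Lemma 1(c) and $\lambda^D\le1/s$,
$$d(\mathcal M,\mathcal H)\le\frac1s+5hn\eta\le171\,h^2mn^3\sqrt{kK\Lambda/s}.$$
Substituting $K$ and $\Lambda$ proves (i). ∎

*Proof of Theorem 1(ii).* By (i) and the Borel–Cantelli lemma, almost surely $|\mathcal H^{(r)}|\le n$ for all large $r$, and $d(\mathcal M,\mathcal H^{(r)})\to0$. By Lemma 1, the probability of every fixed trace, given its inputs, converges. So does the output distribution after every observable trace and input.

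Fix a shortest trace $u_x$ to each state $x$ of $\mathcal M$. Let $X$ consist of these traces and their observable one-step extensions. Suppose that two traces in $X$ lead to different states of the canonical MDP $\mathcal M$. Then they end in different labels, or some continuation that is observable after both yields different output distributions. For large $r$, they therefore lead to different states of $\mathcal H^{(r)}$.

Thus the map $\iota$ that sends $x$ to the state of $\mathcal H^{(r)}$ reached by $u_x$ is a bijection. It preserves labels and the initial state. An observable trace $u_x\,i\,o$ leads to $\iota(\Delta(x,i,o))$, because all other states are excluded. So every transition of $\mathcal M$ occurs in $\mathcal H^{(r)}$ with a converging probability, and the sampled traces use only these transitions.

By Theorem 2, a given pair $(x,i)$ is absent from the data with probability at most $\exp(-2^r\mu(x)/(kK))$. Almost surely, all pairs are present for all large $r$. Then $\mathcal H^{(r)}$ uses relative frequencies everywhere, so it has no further transitions. ∎

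## 5 Lower Bounds

We now show that no learner has a substantially better dependence on $n$. Let $b_*=\min\{b,n\}$.

**Theorem 3 (Sample Complexity).** *Let $n>m$, $h\ge2$, $0<\alpha\le\frac18$ and $0<\varepsilon\le4^{-n/\sqrt h}/(6m)$. Then*
$$(c\,b_*)^{(m-1)n}\,\frac{\ln(1/\alpha)}{\varepsilon^2}\;\le\;N(n,h,\varepsilon,\alpha)\;\le\;(C\,b_*)^{(m-1)n}\,\frac{h^7\ln^3(h/(\varepsilon\alpha))}{\varepsilon^2}.$$
*The upper bound holds for all $\varepsilon\in(0,1)$.*

For $h\ge n^2$, the condition on $\varepsilon$ is met whenever $\varepsilon\le1/(24m)$. For $h\le2^n$, the factors involving $h$ alone are $2^{O(n)}$. This gives the statement in the abstract.

For the upper bound, solve Theorem 1(i) for $s$ and recall that Algorithm 1 performs $sD$ tests. This yields the bound with $b$ in place of $b_*$ and $h^6$ in place of $h^7$. If $b>n$, we use in addition
$$(b/n)^{(m-1)n}\le\mathrm e^{(m-1)b}=O\big((b-1)^{b-1}\big)=O(h).$$

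### 5.1 Arbitrary Tests

We build a combination lock in which the learner must repeatedly announce the moment at which a hidden automaton, driven by random outputs, reaches its last state. Mistakes are not revealed.

**Construction.** Name two of the inputs $\mathtt{go}$ and $\mathtt{check}$. For an integer $a\ge3$, put
$$B=am,\qquad R=((a-1)!)^{m(m-1)},\qquad T=\lceil3m^{2B}\ln R\rceil,\qquad\theta=\frac1{TR}.$$
The *reference MDP* $\mathcal N$ has one state per label and starts with label $1$. On $\mathtt{check}$, it outputs $1$ with probability $\theta$ and $0$ otherwise. On all other inputs, its output is uniform.

A *block* has states $0,\dots,B$, where $j$ has label $j\bmod m$. We call $0,\dots,m-1$ its *base* states. All output distributions are those of $\mathcal N$. The *expected input* is $\mathtt{check}$ in state $B$ and $\mathtt{go}$ elsewhere. An unexpected input moves the system into a copy of $\mathcal N$ that is shared by all blocks. Expected inputs act as follows.

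- From a base state, output $0$ leads to $m$, and an output $o\ne0$ leads to $o$.
- From $j$ with $m\le j<B$, output $(j+1)\bmod m$ leads to $j+1$. Any other output $o$ leads to a state $f(j,o)<m\lfloor j/m\rfloor$ with label $o$.
- From $B$, output $0$ leads to state $0$, and output $1$ *passes* the block.

There are $\lfloor j/m\rfloor$ choices for each $f(j,o)$, so there are exactly $R$ tables $f$.

For tables $\mathbf f=(f_1,\dots,f_r)$, the MDP $\mathcal M_{\mathbf f}$ consists of $r$ consecutive blocks followed by a *final* state with label $1$. It starts in the first block, or in the final state if $r=0$, and each block is entered at its state $1$. All transitions of the final state lead into $\mathcal N$. They have the probabilities of $\mathcal N$, except that on $\mathtt{go}$ the outputs $0$ and $1$ have probabilities $(1+\tau)/m$ and $(1-\tau)/m$, for a parameter $\tau\le\frac12$. In total there are $r(am+1)+m+1$ states.

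**Lemma 6.** *Run any test on $\mathcal N$, and choose $\mathbf f$ uniformly and independently of it. The probability that a prefix of the trace leads to the final state of $\mathcal M_{\mathbf f}$ is at most $(3/R)^r$.*

*Proof.* Condition on the run up to the moment at which it enters a block, and on the tables of the earlier blocks. The table of the current block is uniform and independent of the remaining run. We may assume that the answers to future $\mathtt{go}$ inputs are drawn in advance. Say that a table $f$ *survives* if the test issues $T$ further checks, all answered by $0$, and every input up to the last of them is the one expected under $f$.

Let $f\ne f'$, say $f(j,o)>f'(j,o)$. These two states have the same label, so $f(j,o)\ge m$. Consider the output word that advances directly from the base to $j$, reads $o$, and then advances directly from $f(j,o)$ to $B$. It has length at most $2B$. Under $f$, it first reaches $B$ at its end. Under $f'$, none of its prefixes reaches $B$, because $f'(j,o)$ is strictly farther from $B$.

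While $f$ and $f'$ both agree with the test, they are in a base state on entry and after each check answered by $0$. At each such moment, the upcoming answers to $\mathtt{go}$ begin with the above word with conditional probability at least $m^{-2B}$. In that case the two tables expect the next check at different times. So both survive with probability at most $(1-m^{-2B})^T\le R^{-3}$. By a union bound, more than one table survives with probability at most $1/R$. The randomly chosen table therefore survives with probability at most $2/R$.

The block can be passed only if its table survives or one of the first $T$ checks is answered by $1$. The latter has probability at most $T\theta=1/R$. Multiplying over the blocks proves the lemma. ∎

**Lemma 7.** *Under the expected inputs, a block is passed after at most $a^{6m^2a}$ steps on average.*

*Proof.* From every state, $B$ is reached within $B$ steps with probability at least $m^{-B}$. Each check thus takes at most $Bm^B+1\le m^{2B}$ steps on average. The expected number of checks is $TR\le2m^{2B}R^2$. The product of these two bounds is at most $a^{6m^2a}$, because $m\le a^m$ and $R\le a^{am(m-1)}$. ∎

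*Proof of the lower bound in Theorem 3.* We choose $a$ and $r$ such that $\mathcal M_{\mathbf f}$ has at most $n$ states, each block takes at most $\sqrt h$ steps on average, and
$$(R/3)^r\ge(c\,b_*)^{(m-1)n}.\tag{9}$$

Let $A=\lfloor(b_*-1)/(12m^2)\rfloor$. If $A<10$, then $b_*$ is bounded by a constant, and $r=0$, $a=3$ suffice. Otherwise, put
$$n'=n-m-1,\qquad r=\Big\lceil\frac{n'}{Am+1}\Big\rceil,\qquad a=\Big\lfloor\frac{n'/r-1}m\Big\rfloor.$$
Then $r(am+1)\le n'$. Since $n'\ge Am+1$, we also have $3\le A/2-2\le a\le A$. Hence $a^{6m^2a}\le(b-1)^{(b-1)/2}\le\sqrt h$.

Moreover, $n-r(3m+2)\le rm(a-1)\le n$. Together with $(a-1)!\ge((a-1)/\mathrm e)^{a-1}$, this gives
$$R^r\ge\mathrm e^{-(m-1)n}\,(a-1)^{(m-1)(n-r(3m+2))}.$$
As $(a-1)^r\le2^{ar}\le2^n$ and $a-1=\Omega(b_*)$, inequality (9) follows.

Let $\rho=4^{-n/\sqrt h}$ and $\tau=3m\varepsilon/\rho\le\frac12$. Under the expected inputs, $\mathcal M_{\mathbf f}$ and $\mathcal N$ have equal output distributions until the final state is reached, where their total variation distance is $\tau/m$. By (2), Lemma 7 and Jensen's inequality,
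$$d(\mathcal M_{\mathbf f},\mathcal N)\ge\lambda^{r\sqrt h+1}\,\tau/m\ge\rho\tau/m=3\varepsilon.$$
So no hypothesis is within $\varepsilon$ of both MDPs.

Run a learner with at most $N$ tests on $\mathcal N$. By Lemma 6, there is an $\mathbf f$ for which the expected number of tests whose trace visits the final state of $\mathcal M_{\mathbf f}$ is at most $N(3/R)^r$. Each test visits that state at most once. Each visit contributes at most $-\frac1m\ln(1-\tau^2)\le\tau^2$ to the Kullback–Leibler divergence. By the chain rule, the laws $P$ and $P'$ of the whole interaction with $\mathcal N$ and with $\mathcal M_{\mathbf f}$ satisfy
$$\mathrm{KL}(P\,\|\,P')\le N(3/R)^r\tau^2.$$

The Bretagnolle–Huber inequality [25] states that $P(X)+P'(X^c)\ge\frac12\exp(-\mathrm{KL}(P\,\|\,P'))$ for every event $X$. Success on both MDPs therefore requires $\mathrm{KL}(P\,\|\,P')\ge\ln\frac1{4\alpha}\ge\frac13\ln\frac1\alpha$. Combining this with (9) and $\rho\ge4^{-n}$ proves the bound, after decreasing $c$. ∎

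### 5.2 Uniformly Random Tests

The convergence analysis in [24] lets equivalence tests choose their inputs uniformly at random, and the algorithm of [22] draws all its tests in this way. Such tests alone cannot attain Theorem 3.

**Proposition 1.** *Let $n\ge4$, $h\ge2n$, $\varepsilon<\frac1{16}$ and $\alpha\le\frac14$. A learner whose inputs are all independent and uniform needs at least $\frac12(h/n)^{n-3}$ tests to meet the guarantee of Definition 3.*

*Proof.* Let $\mathcal N'$ have two states, labelled $0$ and $1$, and let it flip its label with probability $\theta=n/h$ on every input. Let $\mathcal M'$ consist of a copy of $\mathcal N'$ and states $0,\dots,n-3$, where $j$ has label $j\bmod2$. Both MDPs start with label $0$, and $\mathcal M'$ starts in state $0$.

A state $j<n-3$ has the output distribution of $\mathcal N'$. On $\mathtt{go}$, it moves to $j+1$ if the label flips and stays in place otherwise. All other inputs lead into $\mathcal N'$. State $n-3$ always flips its label and moves into $\mathcal N'$.

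Applying $\mathtt{go}$ forever shows, by (2) and Jensen's inequality, that
$$d(\mathcal M',\mathcal N')\ge(1-\theta)\lambda^{(n-3)/\theta+1}\ge\tfrac18.$$
Uniform inputs get from $j$ to $j+1$ with probability at most $\theta/(k-1+\theta)\le\theta$. The two interactions can be coupled until state $n-3$ is reached, so their total variation distance is at most $N\theta^{n-3}$. Success on both MDPs requires it to be at least $\frac12$. ∎

### 5.3 Discussion

For $h=n^2$ and fixed small $\varepsilon$ and $\alpha$, uniform testing needs at least $\frac12n^{n-3}$ tests. The optimum is $\exp((m-1+o(1))\,n\ln\ln n)$. The upper bound uses tests of expected length $O(h\ln s)$ and returns a model with at most $n$ states. The lower bound allows tests of any length and hypotheses of any size.

The results have limits. They concern Algorithm 1, and we claim no rate for $L^*_{\rm MDP}$ itself. The constants $c$ and $C$ are far apart, and we have not optimised the power of $h$. Step 2 searches $s^{O(\log\log s)}$ graphs, so the computation is quasi-polynomial in the number of tests.

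## 6 Related Work

We use the models, the testing interface and the distance of Tappler et al. [24]. Their algorithm and the passive IoAlergia of Mao et al. [18] converge in the limit. Theorem 1(ii) is a guarantee of that kind, while Theorem 1(i) and Theorem 3 provide the PAC analysis proposed in [24].

The closest finite-sample results concern regular decision processes and build on the learning of probabilistic deterministic automata [8]. Ronca and De Giacomo [22] obtain bounds polynomial in the inverses of three parameters: reachability and distinguishability under uniform inputs, and the least positive probability. Ronca, Paludo Licks and De Giacomo [23] use partial hypotheses to guide exploration, with a bound that inherits the instance parameters of the automata learner. Cipollone et al. [7] and Deb et al. [10] learn offline under coverage and distinguishability assumptions, and Murjani and Patel [20] decide whether a given scheduler separates two given models. These sample bounds can be much smaller than ours on favourable systems, but they give no uniform guarantee for all systems with $n$ states.

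General methods for control select among candidate environments [15] or state representations [17], at a cost polynomial in the number of candidates. Here that number is at least $n^{\Theta(n)}$. To our knowledge, no worst-case bound of the form $\exp(o(n\log n))$ was known for polynomial horizons $h\ge n^2$.

For machines without probabilities, Moore's combination locks [19] and the test suites of Vasilevskii [26] and Chow [6] show that the cost is $k^n$ up to polynomial factors. Locks that hide their failures are also standard in reinforcement learning [16]. Theorem 3 shows that random outputs make the base of the exponential grow with the horizon, and it determines that growth.

Several of our tools are classical. The hierarchy in Lemma 2 is the contraction of Edmonds [11] with the dual values of Fulkerson [13]. It corresponds to the cycle hierarchy of Freidlin and Wentzell [12], for which Gan and Cameron [14] give a graph-algorithmic account. Random sampling of schedulers is used in statistical model checking [9]. Lemma 3 follows Barron and Cover [5], and likelihood bounds for adaptively chosen tests appear in [16]. Building experiments from back to front combines Moore's partition refinement [19] with the idea of policy search by dynamic programming [4].

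## 7 Conclusion

We determined the number of tests needed to learn a deterministic MDP with $n$ states, up to a factor $2^{O(n)}$, a polynomial in the horizon, and logarithms. The algorithm needs no information about the SUL beyond its alphabets, and it retains identification in the limit. It improves on uniform testing by using random controllers whose memory makes jumps of typical length $\log h/\log\log h$.

It remains open to determine the exact constant in the base and the best power of $h$, and to construct hypotheses in time polynomial in the number of tests. It would also be useful to evaluate random controllers as an equivalence-testing strategy in existing learning tools.

## References

1. Anantharam, V., Tsoucas, P.: A proof of the Markov chain tree theorem. Stat. Probab. Lett. 8 (1989)
2. Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. 75 (1987)
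3. Bacci, G., Bacci, G., Larsen, K.G., Mardare, R.: Computing behavioral distances, compositionally. MFCS (2013)
4. Bagnell, J.A., Kakade, S., Ng, A.Y., Schneider, J.: Policy search by dynamic programming. NIPS (2003)
5. Barron, A.R., Cover, T.M.: Minimum complexity density estimation. IEEE Trans. Inf. Theory 37 (1991)
6. Chow, T.S.: Testing software design modeled by finite-state machines. IEEE Trans. Softw. Eng. 4 (1978)
7. Cipollone, R., Jonsson, A., Ronca, A., Talebi, M.S.: Provably efficient offline reinforcement learning in regular decision processes. NeurIPS (2023)
8. Clark, A., Thollard, F.: PAC-learnability of probabilistic deterministic finite state automata. JMLR 5 (2004)
9. D'Argenio, P.R., Legay, A., Sedwards, S., Traonouez, L.-M.: Smart sampling for lightweight verification of Markov decision processes. Int. J. Softw. Tools Technol. Transf. 17 (2015)
10. Deb, A., Cipollone, R., Jonsson, A., Ronca, A., Talebi, M.S.: Tractable offline learning of regular decision processes. arXiv:2409.02747 (2024)
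11. Edmonds, J.: Optimum branchings. J. Res. Nat. Bur. Standards 71B (1967)
12. Freidlin, M.I., Wentzell, A.D.: Random Perturbations of Dynamical Systems. Springer (1984)
13. Fulkerson, D.R.: Packing rooted directed cuts in a weighted directed graph. Math. Program. 6 (1974)
14. Gan, T., Cameron, M.: A graph-algorithmic approach for the study of metastability in Markov chains. arXiv:1607.00078 (2016)
15. Lattimore, T., Hutter, M., Sunehag, P.: The sample-complexity of general reinforcement learning. ICML (2013)
16. Liu, Q., Chung, A., Szepesvári, C., Jin, C.: When is partially observable reinforcement learning not scary? COLT (2022)
17. Maillard, O.-A., Nguyen, P., Ortner, R., Ryabko, D.: Optimal regret bounds for selecting the state representation in reinforcement learning. ICML (2013)
18. Mao, H., Chen, Y., Jaeger, M., Nielsen, T.D., Larsen, K.G., Nielsen, B.: Learning deterministic probabilistic automata from a model checking perspective. Mach. Learn. 105 (2016)
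19. Moore, E.F.: Gedanken-experiments on sequential machines. In: Automata Studies. Princeton University Press (1956)
20. Murjani, K., Patel, N.: Exact distinguishability in non-Markovian decision processes. arXiv:2610.01527 (2026)
21. Puterman, M.L.: Markov Decision Processes. Wiley (1994)
22. Ronca, A., De Giacomo, G.: Efficient PAC reinforcement learning in regular decision processes. IJCAI (2021)
23. Ronca, A., Paludo Licks, G., De Giacomo, G.: Markov abstractions for PAC reinforcement learning in non-Markov decision processes. IJCAI (2022)
24. Tappler, M., Aichernig, B.K., Bacci, G., Eichlseder, M., Larsen, K.G.: $L^*$-based learning of Markov decision processes (extended version). arXiv (2019); Formal Aspects Comput. 33, 575–615 (2021)
25. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
26. Vasilevskii, M.P.: Failure diagnosis of automata. Cybernetics 9 (1973)
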